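# On Power Expansions for Poisson Processes. Cusp Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one-sided tests for the position of a cusp of order $\kappa\in(0,1/2)$ in the intensity of a Poisson process observed $n$ times. For the likelihood ratio test, the Wald test and two Bayes tests we obtain the first correction to the limit size and power. Its nature changes at $\kappa=1/3$. Below this value it is of order $n^{-\kappa/(2\kappa+1)}$ and changes sign with the cusp. Above it, the correction is of order $n^{-(1-2\kappa)/(2\kappa+1)}$ and is proportional to the Hadamard finite part of the infinite Fisher information.

## 1 Introduction

Dachian, Kutoyants and Yang [5] studied tests of $\vartheta=\vartheta_1$ against $\vartheta>\vartheta_1$ for Poisson processes with intensity $a|t-\vartheta|^\kappa+h(t)$. They found the limit power functions of the General Likelihood Ratio test (GLRT), the Wald test (WT) and two Bayes tests (BT1 and BT2). Their simulations lead to two observations. The tests seem to approach their limits at different speeds. Also, the likelihood looks quite different for a peak ($a<0$) and for a trough ($a>0$), although the limit theory involves only $a^2$. We ask how fast the power functions converge, and whether the sign of the cusp appears in the answer.

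We prove an Edgeworth-type expansion for each of the four tests. The correction is of order
$$
n^{-\frac{\kappa}{2\kappa+1}}\quad(\kappa<\tfrac13),\qquad n^{-\frac15}\ln n\quad(\kappa=\tfrac13),\qquad n^{-\frac{1-2\kappa}{2\kappa+1}}\quad(\kappa>\tfrac13).
$$
For $\kappa\le1/3$, a peak and a trough have opposite leading corrections. For $\kappa>1/3$, the whole observation window contributes, through the finite part of the Fisher information, which may be negative. The expansions for the WT and the BT1 are also expansions of the distribution functions of the maximum likelihood and Bayes estimators.

We show that these orders are attained by the GLRT and the BT2 for every $\kappa$. For $\kappa\ge1/3$ we find the sign of the size error of the GLRT at every level. We do not prove that the coefficients of the WT and the BT1 are nonzero.

The first-order theory of cusps is due to Prakasa Rao [10] and Ibragimov and Khasminskii [8], and for Poisson processes to Dachian [3] (see the survey [4]). We know of no earlier rate of convergence to these limit laws. Higher-order results for Poisson tests exist in the regular case [6]. The closest non-regular results that we know concern cube-root asymptotics: Berry–Esseen bounds in isotonic regression [7], and a second-order expansion for maximum score estimators [12].

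Our main tool is an approximation of the log-likelihood process that is more precise than the correction itself, at the price of a small change of measure. It uses the Komlós–Major–Tusnády construction [9]. We also borrow the uniform dithering of Poisson counts from the theory of asymptotic equivalence [1], and the soft maximum and interpolation arguments used, for example, in [2].

## 2 Preliminaries

We observe $n$ independent Poisson processes on $[0,\tau]$ with intensity
$$
\lambda(\vartheta,t)=a|t-\vartheta|^\kappa+h(t),\qquad \vartheta\in[\vartheta_1,b),\quad 0<\vartheta_1<b\le\tau .
$$
The following condition is assumed throughout.

**C.** *We have $0<\kappa<1/2$, $a\neq0$ and $\inf\lambda>0$. The function $h$ is Lipschitz. The prior density $p$ is positive and Lipschitz.*

Put $H=\kappa+\frac12$, $h_1=h(\vartheta_1)$ and
$$
g_v(s)=|s-v|^\kappa-|s|^\kappa,\qquad c_\kappa^2=\int_{\mathbb R}g_1^2\,ds,\qquad \varphi_n=\bigl(na^2c_\kappa^2/h_1\bigr)^{-1/(2H)} .
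$$
This is the normalization of [5]. Let $L(\vartheta,\vartheta')$ be the likelihood ratio, $\hat\vartheta_n$ the maximum likelihood estimator and $\tilde\vartheta_n$ the posterior mean. The GLRT, WT, BT1 and BT2 reject $\vartheta=\vartheta_1$ when, respectively,
$$
\ln\sup_\vartheta L(\vartheta,\vartheta_1),\qquad \frac{\hat\vartheta_n-\vartheta_1}{\varphi_n},\qquad \frac{\tilde\vartheta_n-\vartheta_1}{\varphi_n},\qquad \frac{\int L(\vartheta,\vartheta_1)p(\vartheta)\,d\vartheta}{\varphi_n\,p(\vartheta_1)}
$$
exceeds a threshold $x>0$. We denote by $\beta_n(x,u)$ the probability of rejection when the true value is $\vartheta_*=\vartheta_1+u\varphi_n$, $u\ge0$. The case $u=0$ gives the size.

Let $W$ be a white noise on $L^2(\mathbb R)$ and $f_v=g_v/c_\kappa$. Then $W^H(v)=W(f_v)$ is a fractional Brownian motion. The local log-likelihood and its limit are
$$
Y_n(v)=\ln L(\vartheta_*+v\varphi_n,\vartheta_*),\qquad Y(v)=W^H(v)-\tfrac12|v|^{2H}.
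$$
For a path $y$ put $\bar y(t)=y(t-u)-y(-u)$. The limit power is $\beta(x,u)=\mathbf P\{T(Y)>0\}$, where $T$ is given by the table.

| Test | $T(y)$ |
|---|---|
| GLRT | $\sup_{t\ge0}\bar y(t)-x$ |
| WT | $\sup_{t\ge x}\bar y(t)-\sup_{0\le t\le x}\bar y(t)$ |
| BT1 | $\ln\int_x^\infty(t-x)e^{\bar y(t)}dt-\ln\int_0^x(x-t)e^{\bar y(t)}dt$ |
| BT2 | $\ln\int_0^\infty e^{\bar y(t)}dt-\ln x$ |

Each $T$ is 2-Lipschitz in the uniform norm and is unchanged when a constant is added to $y$. The test of asymptotic level $\varepsilon$ uses the solution $x_\varepsilon$ of $\beta(x,0)=\varepsilon$.

The Cameron–Martin norm $\|F\|_*$ is the least $L^2$-norm of a function $F^*$ with $F(v)=\langle f_v,F^*\rangle$. If $F$ is absolutely continuous, $F(0)=0$, and $F'$ has compact support and total variation $\mathrm{TV}(F')$, then
$$
\|F\|_*\le C\,\|F'\|_1^{1-H}\,\mathrm{TV}(F')^H. \tag{1}
$$
Indeed, the spectral representation of $W^H$ gives $\|F\|_*^2=C\int|\widehat{F'}(\xi)|^2|\xi|^{2H-1}d\xi$, and $|\widehat{F'}(\xi)|\le\min(\|F'\|_1,\mathrm{TV}(F')/|\xi|)$.

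The positive constants $c,C$ may change from line to line. A sequence is *negligible* if it is $O(n^{-k})$ for all $k$. We write $\xi\lesssim a_n$ if $(\mathbf E|\xi|^q)^{1/q}\le C_{q,\theta}\,n^\theta a_n$ for all $q\ge1$ and $\theta>0$, uniformly in the other variables. This relation absorbs logarithms and is preserved by maxima of polynomially many terms.

## 3 Expansion of the power functions

Introduce
$$
\alpha_n=\frac{a\varphi_n^\kappa}{h_1},\qquad r_n=\varphi_n^\kappa+\varphi_n^{1-2\kappa},\qquad \eta_n=n\varphi_n^2\,I(\varphi_n),
$$
where
$$
I(\delta)=a^2\kappa^2\int_{|t-\vartheta_1|>\delta}|t-\vartheta_1|^{2\kappa-2}\left(\frac{\mathbb 1_{[0,\tau]}(t)}{\lambda(\vartheta_1,t)}-\frac1{h_1}\right)dt .
$$
For $\kappa>1/3$ the number $I=I(0)$ is finite. It is the Hadamard finite part of the Fisher information $\int_0^\tau\dot\lambda^2/\lambda\,dt$. Expanding $1/\lambda$ at $t=\vartheta_1$ gives
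$$
\eta_n=\begin{cases}
-\dfrac{2\kappa^2}{c_\kappa^2(1-3\kappa)}\,\alpha_n+O(\varphi_n^{1-2\kappa}+\varphi_n^{2\kappa}\ln n),&\kappa<1/3,\\[2mm]
-\dfrac{2}{9c_\kappa^2}\,\alpha_n\ln(1/\varphi_n)+O(|\alpha_n|),&\kappa=1/3,\\[2mm]
n\varphi_n^2I+O(|\alpha_n|),&\kappa>1/3.
\end{cases}\tag{2}
$$

**Theorem 1.** *For each of the four tests there are functions $A$ (if $\kappa\le1/3$) and $B$ (if $\kappa\ge1/3$), depending only on the test and on $\kappa$, such that for some $c>0$*
$$
\beta_n(x,u)=\beta(x,u)+O(r_nn^{-c})+\begin{cases}\alpha_nA(x,u),&\kappa<1/3,\\ \eta_nB(x,u)+\alpha_nA(x,u),&\kappa=1/3,\\ n\varphi_n^2\,I\,B(x,u),&\kappa>1/3,\end{cases}
$$
*uniformly on compact subsets of $\{x>0,\ u\ge0\}$. Moreover,*
$$
B(x,u)=\frac{d}{d\eta}\Big|_{\eta=0+}\mathbf P\{T(Y^{(\eta)})>0\},\qquad Y^{(\eta)}(v)=Y(v)+\sqrt\eta\,\zeta v-\tfrac12\eta v^2, \tag{3}
$$
*where $\zeta\sim\mathcal N(0,1)$ is independent of $Y$.*

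Thus $B$ measures the effect of adding an independent regular experiment with small Fisher information $\eta$. A formula for $A$ is given in (12).

The proof occupies the rest of this section. We use the time scale $s=(t-\vartheta_*)/\varphi_n$, in which $[0,\tau]$ becomes an interval $\mathbb T$. The superposition $X$ of the observations has intensity $N\mu_0$ on $\mathbb T$, where
$$
N=n\varphi_nh_1=(c_\kappa\alpha_n)^{-2},\qquad \mu_0(s)=h(\vartheta_*+s\varphi_n)/h_1+\alpha_n|s|^\kappa .
$$
With $\mu_v=\mu_0+\alpha_ng_v$ and $\ell_v=\ln(\mu_v/\mu_0)$ we have
$$
Y_n(v)=\int_{\mathbb T}\ell_v\,dX-N\alpha_n\int_{\mathbb T}g_v\,ds .
$$
Put $K=\lceil\ln n\rceil$. For large $n$ and $|v|\le K$ we have $c\le\mu_v\le C$, so this formula defines $Y_n$ on all of $[-K,K]$. We write $\|\cdot\|$ for the uniform norm there, and $m_n=\mathbf EY_n$.

Let $G(s)=(1+|s|)^{\kappa-1}$ and $\omega(s)=\min\{1,\varphi_n^\kappa(1+|s|)^\kappa\}$. Then $\omega\ge c$ outside $\mathbb T$, and for $|v|,|v'|\le K$,
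$$
g_v-g_{v'}\lesssim|v-v'|^\kappa G,\qquad \mu_v-1\lesssim\omega\ \text{ on }\mathbb T,\qquad \int\omega G^2ds\lesssim r_n . \tag{4}
$$

### 3.1 Strong approximation

Fix a sufficiently small $\gamma=\gamma(\kappa)>0$ and put
$$
w=1/\lceil n^\gamma\rceil,\qquad \delta_n=r_nw^{\kappa/2},\qquad \rho_n=r_nw^{-6}.
$$

**Proposition 1.** *For Borel sets $E\subset C[-K,K]$, with open $\delta_n$-neighborhood $E^+$,*
$$
\mathbf P\{Y_n\in E\}\le(1+\rho_n)\mathbf P\{Y\in E^+\},\qquad \mathbf P\{Y\in E\}\le(1+\rho_n)\mathbf P\{Y_n\in E^+\},
$$
*up to a negligible term that does not depend on $E$.*

Call two random elements *comparable* if the law of each is at most $1+\rho_n/3$ times the law of the other, up to such a term. The proposition follows by chaining the next three lemmas.

Divide $[-1/w,1/w]$ into cells of length $w$, and take the two remaining parts of $\mathbb T$ as two more cells. Number the cells $C_1,\dots,C_d$ from left to right, so that $d\le Cw^{-2}$. Put $\nu_i=X(C_i)$ and $\Lambda_i=\mathbf E\nu_i\ge cw/\alpha_n^2$. Let $P_i$ be the distribution function on $C_i$ with density proportional to $\mu_0$, and put
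$$
\bar\ell_i(v)=\int_{C_i}\ell_v\,dP_i,\qquad D_i(s)=X(C_i\cap(-\infty,s])-\nu_iP_i(s).
$$

By [9], the empirical distribution function $\hat F_m$ of $m$ uniform variables can be coupled with a Brownian bridge $W^\circ$ so that
$$
\mathbf P\Bigl\{\sup_t\bigl|m(\hat F_m(t)-t)-\sqrt m\,W^\circ(t)\bigr|>C\ln m+z\Bigr\}\le Ce^{-cz},\qquad z>0 .
$$
Apply this independently in each cell, conditionally on $\nu_i$. We obtain independent bridges $W_i^\circ$, which are also independent of the counts. Since $\sqrt{\nu_i}-\sqrt{\Lambda_i}$ has bounded moments, the errors $R_i=D_i-\sqrt{\Lambda_i}\,W_i^\circ(P_i)$ satisfy $\sup|R_i|\lesssim1$. They are independent and centered.

Let $U_1,\dots,U_d$ be further independent variables, uniform on $[-\frac12,\frac12)$, and let $U_0=0$. Define
$$
\xi_i=\frac{\nu_i+U_i-U_{i-1}-\Lambda_i}{\sqrt{\Lambda_i}},\qquad
Y'(v)=m_n(v)+\sum_i\sqrt{\Lambda_i}\Bigl(\bar\ell_i(v)\xi_i-\int_{C_i}W^\circ_i(P_i)\,d\ell_v\Bigr).
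$$
The dithering is applied to the cumulative counts, which makes its effect on the path small.

**Lemma 1.** $\|Y_n-Y'\|\lesssim|\alpha_n|w^\kappa$.

*Proof.* Put $\bar\ell_{d+1}=0$. Summation and integration by parts give
$$
Y_n(v)-Y'(v)=\sum_iU_i(\bar\ell_{i+1}-\bar\ell_i)-\sum_i\int_{C_i}R_i\,d\ell_v .
$$
Let $V_i$ be the variation of $\ell_v$ on $C_i$. Then $|\bar\ell_{i+1}-\bar\ell_i|\le V_i+V_{i+1}$ for $i<d$, and $\bar\ell_d\lesssim|\alpha_n|w^{1-\kappa}$.

On $\mathbb T$ we have $|s-v|\le C/\varphi_n$, hence $|\mu_v'(s)|\le C|\alpha_n||s-v|^{\kappa-1}$. Therefore
$$
|\ell_v'(s)|\le C|\alpha_n|\bigl(|s|^{\kappa-1}+|s-v|^{\kappa-1}\bigr).
$$
For $|s|>2K$, the identity $\ell_v'=\alpha_n(g_v'-g_v\mu_0'/\mu_0)/\mu_v$ gives the better bound $\ell_v'\lesssim|\alpha_n||s|^{\kappa-2}$. As $\kappa<1/2$,
$$
\sum_iV_i^2\lesssim\alpha_n^2\Bigl(w^{2\kappa}\sum_{j\ge1}j^{2\kappa-2}+w^{2-2\kappa}\Bigr)\lesssim\alpha_n^2w^{2\kappa}.
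$$
The Marcinkiewicz–Zygmund inequality now gives the claim for each fixed $v$. Both processes are $\kappa$-Hölder with a constant $\lesssim n$, so it suffices to take the maximum over a grid of mesh $n^{-10/\kappa}$. ∎

**Lemma 2.** *$Y'$ is comparable with the Gaussian process $Y''$ that has the mean and covariance of $Y_n$.*

*Proof.* The vector $\xi$ determines the numbers $\nu_1+\dots+\nu_i+U_i$, and hence all the $\nu_i$ and $U_i$. Passing to cumulative sums preserves volume. So the density of $\xi$ at $z$ is $\prod_i\sqrt{\Lambda_i}\,\mathbf P\{\nu_i=k_i\}$, for integers $k_i$ with $|k_i-\Lambda_i-\sqrt{\Lambda_i}z_i|\le1$.

On the set $\max|z_i|\le\ln n$, Stirling's formula shows that the ratio of this density to the standard normal one is $1+O(|\alpha_n|w^{-5/2}\ln^3n)$. The complement has negligible probability under both laws. Finally, $\xi$ is independent of the bridges, and replacing it by a standard normal vector turns $Y'$ into $Y''$. ∎

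**Lemma 3.** *There is a process $Y'''$, comparable with $Y$, such that $\|Y''-Y'''\|\lesssim r_nw^\kappa$.*

*Proof.* We can take $Y''=Y+\Xi$, where $\Xi(v)=W(k_v)+l(v)$ and
$$
k_v=\frac{\mathbb 1_{\mathbb T}\sqrt{\mu_0}\,\ell_v}{c_\kappa\alpha_n}-f_v,\qquad
l(v)=m_n(v)+\tfrac12|v|^{2H}=N\int_{\mathbb R}\int_0^{\alpha_ng_v(s)}\Bigl(1-\frac{\mathbb 1_{\mathbb T}}{\mu_0+z}\Bigr)z\,dz\,ds .
$$
Since $\partial_vk_v=(\mathbb 1_{\mathbb T}\sqrt{\mu_0}/\mu_v-1)\,\partial_vf_v$, the bounds (4) and the mean value theorem for the logarithm give
$$
k_v-k_{v'}\lesssim|v-v'|^\kappa\omega G,\qquad l(v)-l(v')\lesssim r_n|v-v'|^\kappa,\qquad \partial_v^2k_v\lesssim|\alpha_n||s|^{2\kappa-2}\quad(|s|>2K). \tag{5}
$$

Let $\mathcal I$ denote linear interpolation at the nodes $v_j=jw\in[-K,K]$, and put $Y'''=Y+\mathcal I\Xi$. Use the first bound in (5) for $|s|\le2K$, where $\omega\lesssim|\alpha_n|$, and the third for $|s|>2K$. This gives $\|k_v-\mathcal Ik_v\|_2\lesssim|\alpha_n|w^\kappa$, hence $\Xi(v)-\mathcal I\Xi(v)\lesssim r_nw^\kappa$. By Kolmogorov's criterion, $\Xi$ is $\kappa/2$-Hölder with a constant $\lesssim1$. A polynomial grid therefore makes the bound uniform in $v$.

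It remains to compare the laws. Let $\mathcal H$ be the closed span of $\{f_v:|v|\le K\}$ and $\Pi$ the projection on it. We claim that
$$
\|k_v\|_2^2\lesssim r_n,\qquad \|\Pi k_v\|_2\lesssim r_n .
$$
The first bound follows from (4) and (5). For the second, the part of $k_v$ on $|s|\le2K$ has norm $\lesssim|\alpha_n|$. The first two derivatives of $t\mapsto\int_{|s|>2K}k_vf_t\,ds$ on $[-K,K]$ are $\lesssim\int\omega G^2\lesssim r_n$. Extending this function by constants and applying (1) bounds the projection of the other part.

Let $e_j$, $j\neq0$, be the hat functions of the interpolation. By (1), $e_j(v)=\langle f_v,e_j^*\rangle$ on $[-K,K]$, with $e_j^*\in\mathcal H$ and $\|e_j^*\|_2\le C/w$. Put
$$
Qf=\sum_j\langle f,e_j^*\rangle k_{v_j},\qquad l^*=\sum_jl(v_j)e_j^*,\qquad \widetilde W(f)=W(f+Qf)+\langle f,l^*\rangle,\quad f\in\mathcal H .
$$
Then $Y'''(v)=\widetilde W(f_v)-\frac12|v|^{2H}$.

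Let $\mathcal V$ be the span of the $e_j^*$ and $\Pi k_{v_j}$, so that $\dim\mathcal V\lesssim1/w$. On $\mathcal H\ominus\mathcal V$ the field $\widetilde W$ is a white noise, independent of its restriction to $\mathcal V$. On $\mathcal V$ it is a Gaussian vector with mean of norm $\lesssim r_nw^{-2}$. Its covariance differs from the identity by at most $2\|\Pi Q\|+\|Q\|^2\lesssim r_nw^{-4}$ in operator norm.

On the ball of radius $\sqrt{\dim\mathcal V}\,\ln n$, the logarithm of its density with respect to the standard normal law is thus $\lesssim r_nw^{-5}$. The complement of the ball is negligible under both laws. ∎

Proposition 1 is proved. Let $\psi$ be a Borel functional bounded by a power of $n$, and put $\operatorname{osc}\psi(y)=\sup_{\|z\|<\delta_n}|\psi(y+z)-\psi(y)|$. Integrating the proposition over the levels of $\psi_+$ and $\psi_-$, we get, up to a negligible term,
$$
|\mathbf E\psi(Y_n)-\mathbf E\psi(Y)|\le4\,\mathbf E\operatorname{osc}\psi(Y)+\rho_n\mathbf E|\psi(Y)| . \tag{6}
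$$

### 3.2 Smooth functionals

Let $\psi$ be a smooth function of finitely many values $y(v)$, $|v|\le K$. Put $\|\psi\|_{(k)}=\sum_{j=1}^k\sup_y\|D^j\psi(y)\|$, where multilinear forms are normed with respect to the uniform norm. For a function $z$ of $v$ define
$$
\Delta_k[z]\psi(y)=\frac{\partial^k}{\partial t^k}\Big|_{t=0}\psi\bigl(y+\ln(1+tz)\bigr).
$$
This is a homogeneous polynomial of degree $k$ in $z$, of norm at most $C\|\psi\|_{(k)}$. Write $g(s)$ for the function $v\mapsto g_v(s)$ and $\iota$ for $v\mapsto v$. Set
$$
\mathcal R(s)=\Delta_2[g(s)]-\kappa^2|s|^{2\kappa-2}\mathbb 1_{\{|s|>1\}}\Delta_2[\iota],
$$
$$
\mathcal B=\tfrac12\Delta_2[\iota],\qquad \mathcal S=\frac1{c_\kappa^2}\int_{\mathbb R}\Bigl(\tfrac16\Delta_3[g(s)]-\tfrac12|s|^\kappa\mathcal R(s)\Bigr)ds .
$$
Taylor's formula for $g_v(s)$ in $v$ gives $\mathcal R(s)\psi\lesssim(1+|s|)^{2\kappa-3}\|\psi\|_{(2)}$, so the integral converges.

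**Lemma 4.** $\ \mathbf E\psi(Y_n)-\mathbf E\psi(Y)-\alpha_n\mathbf E\mathcal S\psi(Y)-\eta_n\mathbf E\mathcal B\psi(Y)\lesssim r_n^2\|\psi\|_{(6)}$.

*Proof.* The relevant coordinates of $Y_n$ and $Y$ are distributed as the values at time 1 of independent Lévy processes $Y_n^t$ and $Y^t$. The generators are, respectively,
$$
\int_{\mathbb T}\Bigl[\psi\Bigl(y+\ln\Bigl(1+\frac{\alpha_n}{\mu_0}g(s)\Bigr)\Bigr)-\psi(y)-\frac{\alpha_n}{\mu_0}\Delta_1[g(s)]\psi(y)\Bigr]N\mu_0\,ds
$$
and $\frac1{2c_\kappa^2}\int_{\mathbb R}\Delta_2[g(s)]\psi(y)\,ds$. Let $\mathcal L$ be their difference. Taylor's formula in $\alpha_n/\mu_0$ gives
$$
\mathcal L\psi=\frac1{2c_\kappa^2}\int\Bigl(\frac{\mathbb 1_{\mathbb T}}{\mu_0}-1\Bigr)\Delta_2[g(s)]\psi\,ds+\frac{\alpha_n}{6c_\kappa^2}\int\frac{\mathbb 1_{\mathbb T}}{\mu_0^2}\Delta_3[g(s)]\psi\,ds
$$
with an error $\lesssim\alpha_n^2\|\psi\|_{(4)}$. Stopping one order earlier and using (4) gives $\mathcal L\psi\lesssim r_n\|\psi\|_{(3)}$.

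In the first integral, split $\Delta_2[g(s)]$ as in the definition of $\mathcal R$. The coefficient of $\mathcal B\psi$ is
$$
\frac{\kappa^2}{c_\kappa^2}\int_{|s|>1}\Bigl(\frac{\mathbb 1_{\mathbb T}}{\mu_0}-1\Bigr)|s|^{2\kappa-2}ds .
$$
It equals $\eta_n$ for $u=0$, and $\eta_n+O(\varphi_n)$ for bounded $u$. In the remaining terms use
$$
\Bigl|\frac{\mathbb 1_{\mathbb T}}{\mu_0}-1+\alpha_n|s|^\kappa\Bigr|\le C\alpha_n^2(1+|s|)^{2\kappa},\qquad \Bigl|\frac{\mathbb 1_{\mathbb T}}{\mu_0^2}-1\Bigr|\le C|\alpha_n|(1+|s|)^\kappa .
$$
Since $(1+|s|)^{4\kappa-3}$ is integrable, we obtain $\mathcal L\psi-\alpha_n\mathcal S\psi-\eta_n\mathcal B\psi\lesssim\alpha_n^2\|\psi\|_{(4)}$.

The function $t\mapsto\mathbf E\psi(Y_n^t+Y^{1-t})$ on $[0,1]$ has derivative $\mathbf E\mathcal L\psi(Y)$ at zero. Its second derivative is bounded by $\sup|\mathcal L^2\psi|$. This is $\lesssim r_n^2\|\psi\|_{(6)}$, because $\mathcal L$ commutes with differentiation. ∎

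### 3.3 Boundaries of the critical regions

**Lemma 5.** *For each test and each $\theta\in(0,1)$, we have $\mathbf P\{|T(Y)|\le\delta\}\le C_\theta\delta^{1-\theta}$, locally uniformly in $(x,u)$.*

*Proof.* We may take $\theta$ and $\delta$ small. We work with the path $\bar y$, modulo constants. Its law $\mathbf Q_u$ is that of $W^H(t)-\frac12|t-u|^{2H}$.

Suppose that $E\subset\{|T|\le\delta\}$ and $\|F\|_*\le C$. Suppose also that, for every $z\in[0,1]$, adding $zF$ maps $E$ into $E'$ and changes $T$ by at least $zq$ in absolute value. Then
$$
\mathbf Q_u(E)\le C_\theta\bigl(\delta\,\mathbf Q_u(E')/q\bigr)^{1-\theta}. \tag{7}
$$
Indeed, the sets $E+(3j\delta/q)F$, $0\le j\le q/(3\delta)$, are disjoint subsets of $E'$. One of them has probability at most $3\delta\mathbf Q_u(E')/q$. The Cameron–Martin formula and Hölder's inequality give (7).

*GLRT and Bayes tests.* By Gaussian concentration, outside an event of probability $O(\delta)$,
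$$
|\bar y|\le\min(x/2,1)\ \text{ on }[0,\delta^\theta],\qquad |\bar y|\le\theta\ln(1/\delta)\ \text{ on }[0,x].
$$
Let $E$ be the set where these bounds and $|T|\le\delta$ hold, and take $F(t)=\min(t_+,x)$.

- For the GLRT, the maximizer lies beyond $\delta^\theta$, so we can take $q=\delta^\theta$.
- For the BT2, at least half of $\int_0^\infty e^{\bar y}$ comes from $t>\delta^\theta$. Jensen's inequality gives $q=\delta^\theta/2$.
- For the BT1, the increment of $T$ is $-\ln\int_0^xe^{-z(x-t)}\pi(dt)$, where the probability measure $\pi$ is proportional to $(x-t)e^{\bar y(t)}dt$. This is at least $cz\int(x-t)\,\pi(dt)\ge cz\delta^{2\theta}$.

Since $\theta$ is arbitrary, (7) proves the lemma for these three tests.

*Wald test.* All maximizers below are the leftmost ones. Let $\hat t$ be the maximizer on $[0,\infty)$. We first show that
$$
\mathbf Q_u\{|\hat t-x|\le r\}\le C_\theta r^{1-\theta}. \tag{8}
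$$
Let $r\le x/4$ and $0\le s\le x/2$, and let $t'$ be the maximizer on $[x/2,2x]$. Translating the path by $s$ turns $\mathbf Q_u$ into $\mathbf Q_{u+s}$, which is a Cameron–Martin shift of $\mathbf Q_u$ of norm $s^H$. Hence
$$
\mathbf Q_u\{|\hat t-x|\le r\}\le\mathbf Q_{u+s}\{|t'-x-s|\le r\}\le C_\theta\,\mathbf Q_u\{|t'-x-s|\le r\}^{1-\theta}.
$$
For some $s$ the last probability is at most $Cr$. This proves (8).

Let $t_-$ and $t_+$ be the maximizers on $[0,x]$ and $[x,\infty)$, and put $J=\max(x-t_-,t_+-x)$. Note that $|\hat t-x|\le J$. The event $J\le\delta$ is thus covered by (8).

Next let $r=2^j\delta\le1$ and consider the event $\{|T|\le\delta,\ r<J\le2r\}$. On its part where $t_+-x>r$, take
$$
F(t)=r^H\min\{(t-x)_+/r,\,1\}.
$$
By (1), $\|F\|_*\le C$. Adding $zF$ leaves $t_\pm$ unchanged and increases $T$ by $zr^H$. On the part where $x-t_->r$, use the reflection of $F$ about $x$. By (7) and (8), with $E'=\{|\hat t-x|\le2r\}$, the event has probability at most
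$$
C(\delta\,r^{1-\theta-H})^{1-\theta}\le C\delta^{1-\theta},\qquad\theta\le1-H .
$$
There are $O(\ln(1/\delta))$ values of $r$. The case $J>1$ is treated in the same way, with $r=1$ and $E'$ the whole space. ∎

### 3.4 Proof of Theorem 1

*Localization.* The squared Hellinger distance $N\int_{\mathbb T}(\sqrt{\mu_v}-\sqrt{\mu_{v'}})^2ds$ is of exact order $|v-v'|^{2H}$ over the whole parameter set. For the lower bound, integrate between $v$ and $v'$. Consequently, as in [3],
$$
\mathbf Ee^{Y_n(v)/2}\le e^{-c|v|^{2H}},\qquad \mathbf E\bigl(e^{Y_n(v)/2}-e^{Y_n(v')/2}\bigr)^2\le C|v-v'|^{2H}.
$$
On each interval $[j,j+1]$, apply Markov's inequality on a grid of mesh $e^{-cj^{2H}/2}$ and Kolmogorov's criterion between the nodes (recall that $2H>1$). This standard argument [8, §1.5] gives
$$
\mathbf P\{Y_n(v)>-cv^{2H}\text{ for some }v\ge R\}\le Ce^{-cR^{2H}}. \tag{9}
$$
The same bound holds for $Y$, on both half-lines.

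Let $T^R$ be $T$ with its suprema and integrals restricted to $|v|\le R$. On a fixed compact set we have $|Y|\le K$ and, by Proposition 1, $|Y_n|\le K$, outside negligible events. Then (9) shows that the range $v>K$ contributes negligibly to all the statistics. On the remaining range, $p/p(\vartheta_1)=1+O(K\varphi_n)$.

So, outside a negligible event, the test rejects if $T^K(Y_n)>\delta_n$ and accepts if $T^K(Y_n)<-\delta_n$. Proposition 1 and Lemma 5 give
$$
\beta_n-\mathbf P\{T^K(Y_n)>0\}\lesssim\delta_n,\qquad \beta-\mathbf P\{T^K(Y)>0\}\lesssim\delta_n . \tag{10}
$$

*Smoothing.* For small $\sigma$ we build a functional $T_\sigma$ that does not depend on $n$. In $T^{\ln(1/\sigma)}$, replace $y$ by its step approximation with steps of length $\sigma^2$, starting from the left end of the range. Then replace each maximum $\max_jy_j$ by $\sigma^2\ln\sum_je^{y_j/\sigma^2}$.

The functional $T_\sigma$ is 2-Lipschitz. Its derivatives are expressed through cumulants of probability measures, so $\|D^kT_\sigma\|\le C_k\sigma^{2-2k}$. Since $2H>1$, the modulus of continuity of $W^H$ and (9) give $|T_\sigma(Y)-T(Y)|\le\sigma$, outside an event of probability $O(\sigma^k)$ for every $k$.

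Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 0 on $(-\infty,-1]$ and to 1 on $[1,\infty)$. Put $\psi_\sigma=\chi(T_\sigma/\sigma)$. Then $\|\psi_\sigma\|_{(k)}\le C\sigma^{-2k}$.

Now let $w^{160}\le\sigma\le w^{20}$. For small $\gamma$ we have $\delta_n\le\sigma$ and $\ln(1/\sigma)\le K$. By Lemma 5, the functional $\psi=\mathbb 1_{\{T^K>0\}}-\psi_\sigma$ satisfies $\mathbf E|\psi(Y)|\le C\sigma^{1/2}$ and
$$
\mathbf E\operatorname{osc}\psi(Y)\le\mathbf P\{|T^K(Y)|\le2\delta_n\}+\frac{C\delta_n}{\sigma}\,\mathbf P\{|T_\sigma(Y)|\le3\sigma\}\lesssim\delta_n .
$$
Apply (6) to $\psi$ and Lemma 4 to $\psi_\sigma$, and use (10). The total error is $\lesssim\delta_n+r_nw^4+r_n^2\sigma^{-12}$. Write $S_\sigma=\mathbf E\mathcal S\psi_\sigma(Y)$ and $B_\sigma=\mathbf E\mathcal B\psi_\sigma(Y)$. For small $\gamma$ we obtain
$$
|\beta_n-\beta-\alpha_nS_\sigma-\eta_nB_\sigma|\le Cr_nn^{-c},\qquad w^{160}\le\sigma\le w^{20}. \tag{11}
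$$

*Removal of the smoothing.* The difference $\beta_n-\beta$ does not depend on $\sigma$, and this forces the coefficients to converge. Let $\sigma'\in[\sigma^2,\sigma]$ and $n_1=\lceil\sigma^{-1/(60\gamma)}\rceil$. For small $\sigma$, both $\sigma$ and $\sigma'$ are admissible in (11), for $n=n_1$ and for $n=n_1^2$.

If $\kappa<1/3$, put
$$
\mathcal A=\mathcal S-\frac{2\kappa^2}{c_\kappa^2(1-3\kappa)}\mathcal B=\frac1{c_\kappa^2}\int_{\mathbb R}\Bigl(\tfrac16\Delta_3[g(s)]-\tfrac12|s|^\kappa\Delta_2[g(s)]\Bigr)ds
$$
and $A_\sigma=\mathbf E\mathcal A\psi_\sigma(Y)$. By (2), for small $\gamma$ the two terms in (11) can be replaced by $\alpha_nA_\sigma$. Taking $n=n_1$ gives $|A_\sigma-A_{\sigma'}|\le C\sigma^c$.

If $\kappa>1/3$, the two terms can similarly be replaced by $n\varphi_n^2IB_\sigma$. Since $B_\sigma$ does not depend on $a$ or $h$, we may use a model with $I\ne0$, for instance $a>0$ and $h$ constant. We get $|B_\sigma-B_{\sigma'}|\le C\sigma^c$.

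If $\kappa=1/3$, put $\mathcal A=\mathcal S$ and $A_\sigma=S_\sigma$. For $n=n_1$ and $n=n_1^2$,
$$
|A_\sigma-A_{\sigma'}+(\eta_n/\alpha_n)(B_\sigma-B_{\sigma'})|\le C\sigma^c .
$$
By (2), the two values of $\eta_n/\alpha_n$ and their difference are of exact order $\ln(1/\sigma)$. So both differences of coefficients are $O(\sigma^c)$.

Summing along $\sigma,\sigma^2,\sigma^4,\dots$ shows that the limits
$$
A=\lim_{\sigma\to0}\mathbf E\mathcal A\psi_\sigma(Y)\quad(\kappa\le\tfrac13),\qquad B=\lim_{\sigma\to0}\mathbf E\mathcal B\psi_\sigma(Y)\quad(\kappa\ge\tfrac13) \tag{12}
$$
exist and are approached with error $O(\sigma^c)$. Substituting them in (11) proves the expansion.

*Proof of (3).* Now take $K=\ln(1/\eta)$ and $\sigma=\eta^{1/10}$. The range $v>K$ can again be discarded, since $Y^{(\eta)}\le Y+\zeta^2/2$.

On $[-K,K]$, the Cameron–Martin norms of $v$ and $v^2$ are at most a power of $K$, by (1). As at the end of Lemma 3, the laws of $Y^{(\eta)}$ and $Y$ there agree up to a factor $1+O(\eta^{1-\theta})$, outside a set whose probability is smaller than any power of $\eta$. Hence replacing the indicator by $\psi_\sigma$ changes the difference of the two expectations by $O(\eta^{1-\theta}\sigma^{1/2})=o(\eta)$.

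The increment $Y^{(\eta)}-Y$ is distributed as the value at time $\eta$ of a Lévy process with generator $\mathcal B$. Therefore
$$
\mathbf E\psi_\sigma(Y^{(\eta)})-\mathbf E\psi_\sigma(Y)=\eta B_\sigma+O(\eta^{2-\theta}\sigma^{-8})=\eta B+o(\eta).\qquad∎
$$

## 4 Signs of the corrections

We now show that the orders in Theorem 1 are attained. Write $(D,\mathcal D)=(A,\mathcal A)$ if $\kappa<1/3$, and $(D,\mathcal D)=(B,\mathcal B)$ otherwise. Consider the functionals
$$
M_1(y)=\sup_{t\ge0}\bar y(t),\qquad M_2(y)=\ln\int_0^\infty e^{\bar y(t)}dt,\qquad M_3(y)=\sup_{v\ge-u}y(v).
$$
Their smoothed versions $M_{i,\sigma}$ are built like $T_\sigma$.

**Lemma 6.** *The limits $D_i=\lim_{\sigma\to0}\mathbf E\mathcal DM_{i,\sigma}(Y)$ exist, and $D_3$ is bounded in $u\ge0$. With improper integrals,*
$$
D_1=\int_0^\infty D(x,u)\,dx\ \text{ for the GLRT},\qquad D_2=\int_0^\infty D(x,u)\,\frac{dx}{x}\ \text{ for the BT2}.
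$$

*Proof.* Let $\chi$ be 1-Lipschitz with $\chi(0)=0$, and let $\chi_\sigma$ be its convolution with an even smooth kernel of width $\sigma$. The functional $\psi=\chi(M_i^K)-\chi_\sigma(M_{i,\sigma})$ satisfies $\operatorname{osc}\psi\le4\delta_n$ and $\mathbf E|\psi(Y)|\le C\sigma$. Truncating it at $\pm n^2$ has a negligible effect, because $\|Y_n\|+\|Y\|\lesssim n$.

The argument leading to (11) and (12) therefore applies to $\mathbf E\chi(M_i^K(Y_n))$. The leading coefficient is $D_i(\chi)=\lim\mathbf E\mathcal D[\chi_\sigma(M_{i,\sigma})](Y)$, and this limit is uniform in $\chi$. By bounded convergence at fixed $\sigma$, the coefficient $D_i(\chi)$ is continuous under pointwise convergence of $\chi$.

Take $\chi'=\mathbb 1_{[1/k,k]}$ for $M_1$ and $\chi'=\mathbb 1_{[-k,k]}$ for $M_2$. By Theorem 1 and (10), the coefficients are $\int_{1/k}^kD\,dx$ and $\int_{e^{-k}}^{e^k}D\,dx/x$. Letting $k\to\infty$, and using $M_1\ge0$, gives the two formulas.

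For $M_3$, run the argument with true value $\vartheta_1$, so that $u$ enters only the functional. The range of the supremum always contains 0, and none of the bounds depends on $u$. The convergence in $\sigma$ is thus uniform in $u$, and $D_3$ is bounded. ∎

### 4.1 GLRT

For $\kappa<1/3$ put $C_\kappa=\frac1{2c_\kappa^2}\int|s|^\kappa g_1^2\,ds\in(0,\infty)$.

**Proposition 2.** *For the GLRT:*

1. *If $\kappa\ge1/3$, then $B(x_\varepsilon,0)<0$ for every $\varepsilon\in(0,1)$.*
2. *If $\kappa<1/3$, then $\int_0^\infty A(x,u)\,dx=-C_\kappa u^{3\kappa+1}+O(1)$ as $u\to\infty$.*

Thus, for large $n$, the size exceeds the nominal level if $\kappa>1/3$ and $I<0$, or if $\kappa=1/3$ and $a>0$. With the opposite signs it is below the nominal level. For $\kappa<1/3$ and distant alternatives, a peak gains power and a trough loses it, on average over the thresholds.

*Proof.* 1. Put $V(v)=v^{2H}+\eta v^2$ and define $v_\eta(t)$ by $V(v_\eta(t))=t^{2H}$. The process $\xi_\eta(t)=W^H(v_\eta(t))+\sqrt\eta\,\zeta v_\eta(t)$ has variance $t^{2H}$, and
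$$
\sup_{v\ge0}Y^{(\eta)}(v)=\sup_{t\ge0}\bigl(\xi_\eta(t)-\tfrac12t^{2H}\bigr).
$$
We have $\partial_\eta v_\eta=-q(v_\eta)$, where $q(v)=v^2/V'(v)$. The ratio $q(v)/v$ is strictly increasing, so $q$ is strictly superadditive. For $t>t'>0$, with $v=v_\eta(t)$ and $v'=v_\eta(t')$, this gives
$$
\partial_\eta\,\mathbf E\bigl(\xi_\eta(t)-\xi_\eta(t')\bigr)^2=V'(v-v')\bigl[q(v-v')+q(v')-q(v)\bigr]<0 .
$$

Let $F_1,F_2$ be hat functions with disjoint compact supports in $(0,\infty)$. By compactness, there is $c>0$ such that for $\eta\le1$ the covariance of $\xi_\eta$ exceeds that of $W^H$ by at least $c\eta\,[F_1(t)F_2(t')+F_2(t)F_1(t')]$.

By (1), we can write $W^H=\zeta_1F_1+\zeta_2F_2+W^\perp$, where $(\zeta_1,\zeta_2)$ is a nondegenerate Gaussian vector independent of $W^\perp$. Slepian's inequality [11] states that, at fixed means and variances, the probability of staying below a barrier increases with the covariances. So the acceptance probability for $Y^{(\eta)}$ is at least the one obtained from $Y$ by increasing $\mathrm{Cov}(\zeta_1,\zeta_2)$ by $c\eta$.

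Given $W^\perp$, the acceptance region is either empty or a quadrant $\{\zeta_1\le z_1,\ \zeta_2\le z_2\}$ with a finite corner. The second case has positive probability, because $\varepsilon<1$. The derivative of the probability of a quadrant with respect to the covariance is the normal density at the corner, which is positive. Fatou's lemma and (3) give $-B(x_\varepsilon,0)>0$.

2. For small $\sigma$ we have $M_{1,\sigma}(y)=M_{3,\sigma}(y)-y(-u)$. The substitution $s\mapsto v-s$ shows that $\int g_v^3\,ds=0$. Hence $\mathcal A$ maps the functional $y\mapsto y(v)$ to the constant $C_\kappa|v|^{3\kappa+1}$. It remains to apply Lemma 6. ∎

### 4.2 Bayes test BT2

**Proposition 3.** *For the BT2, $\int_0^\infty A(x,0)\,dx/x>0$ if $\kappa<1/3$, and $\int_0^\infty B(x,0)\,dx/x<0$ if $\kappa\ge1/3$.*

*Proof.* Let $\langle\cdot\rangle$ denote the average with respect to the normalized weights in the sum defining $M_{2,\sigma}$. For $u=0$ and $z(0)=0$,
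$$
M_{2,\sigma}\bigl(y+\ln(1+tz)\bigr)=M_{2,\sigma}(y)+\ln(1+t\langle z\rangle).
$$
Hence $\mathcal BM_{2,\sigma}=-\frac12\langle\iota\rangle^2$. Since $g_v(s)\ge-|s|^\kappa$, we also have
$$
\mathcal AM_{2,\sigma}=\frac1{c_\kappa^2}\int\langle g(s)\rangle^2\Bigl(\tfrac13\langle g(s)\rangle+\tfrac12|s|^\kappa\Bigr)ds\ \ge\ \frac1{6c_\kappa^2}\int\langle g(s)\rangle^2|s|^\kappa ds .
$$
As $\sigma\to0$, these averages converge almost surely to averages with respect to the density proportional to $e^{Y(v)}$ on $(0,\infty)$. In the limit, $\langle\iota\rangle>0$, and $\langle g(s)\rangle>0$ for $s<0$. Fatou's lemma and Lemma 6 complete the proof. ∎

### 4.3 Examples

The two intensities considered in [5] have $\kappa=0.4$, $\tau=2$ and $\vartheta_1=1.5$. Here $n\varphi_n^2$ is of order $n^{-1/9}$.

For the trough $0.5+|t-\vartheta|^{0.4}$, the integrand defining $I$ is negative. For the peak $2-|t-\vartheta|^{0.4}$, expanding $1/\lambda$ in a geometric series gives
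$$
I=0.16\sum_{j\ge0}\frac{1.5^{\,p_j}+0.5^{\,p_j}}{2^{j+1}p_j}\approx-0.34,\qquad p_j=0.4j-0.2 .
$$

By Theorem 1 and Proposition 2, in both examples and at every level $\varepsilon$, the GLRT with the limit threshold has size
$$
\varepsilon+C_\varepsilon\,n^{-1/9}(1+o(1)),\qquad C_\varepsilon>0 .
$$
Asymptotically, halving this excess requires $2^9=512$ times as many observations.
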